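# The Price of Branching on Coverage in Integrated Staffing and Scheduling with Application to 8- and 12-Hour Nurse Shifts

Claude

*Autonomous unpublished manuscript*

We study the last level of the branching order used by Kim and Mehrotra (2015) for nurse staffing. Their method makes head counts integer, then coverage, and only then the number of nurses on each schedule pattern. We ask how many additional nurses may be needed to turn a fractional schedule with integer head counts and coverage into a roster with the same coverage. Each regular nurse is contracted for a fixed number of shifts of one length, subject to a minimum rest. On a horizon that does not wrap around, one shift length requires no additional nurse. For 8- and 12-hour shifts with 12 hours of rest on such a horizon, we determine the worst case up to a constant factor. With $g$ possible start times per four hours, $g$ large, and $D\ge g$ days, it is $\Theta(\min\{g,\sqrt{g\log(2D/g)}\})$. It is NP-hard to distinguish a need for no additional nurse from a need for $\Omega(\sqrt g)$. These lower bounds use start times that vary by day and contracts that grow with the horizon. Making the count of each shift integer removes the gap, even for schedules that repeat periodically. Under the rules of Kim and Mehrotra's hospital, 62 integer variables therefore suffice, whereas integer head counts and coverage do not.

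## 1. Introduction

A staffing model decides how many people to employ, how many are on duty at each time, and which shifts each person works. Costs usually depend on the first two decisions, while the third accounts for most of the integer variables. The iStaff model of Kim and Mehrotra (2015) has 3,913 pattern variables, and its second stage sees them only through the hourly coverage. Their algorithm accordingly branches on head counts first, on coverage next, and on patterns last. In their experiments it branches on a pattern variable only 32 times on average.

In this paper, we ask whether this last level is needed and how much can be at stake in it. Once head counts and coverage are integer and fixed, so are the wage bill and the recourse cost. It remains only to find a roster. We measure the obstacle by the *deficiency*, the least number of additional nurses with whom the coverage can be delivered.

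**Contributions of this paper.** Our main result concerns the rules of the hospital studied by Kim and Mehrotra: shifts of 8 and 12 hours, with 12 hours of rest. We show that these rules can encode every sign matrix, so that the deficiency equals half the discrepancy of the matrix. A rounding procedure gives a matching upper bound on horizons that do not wrap around. This determines the worst-case deficiency up to a constant factor for fine grids and long horizons (Theorem 2). On very long horizons the deficiency can be one eleventh of the whole staff. The encoding also gives a hardness result of the same order as the upper bound when $D=\Theta(g)$ (Theorem 3). These instances have day-dependent start times and long contracts.

We also identify a remedy. If head counts and the counts of the individual shifts are integer, a roster always exists, for any number of lengths and contracts, and also when the schedule repeats (Corollary 1). The difficulty thus arises from adding the coverage of different lengths together. For the hospital's weekly model we give a 30-nurse example in which coverage branching is insufficient, and an exact formulation with 62 integer variables.

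**Organization of this paper.** Section 2 reviews related work. Section 3 states the model and treats one shift length. Section 4 proves the bounds for two lengths. Section 5 applies the results to the hospital's model, and Section 6 concludes. Appendix A proves two discrepancy estimates.

## 2. Literature Review

### 2.1. Literature review of staffing and rostering

Bartholdi et al. (1980) solve cyclic staffing problems with row-circular matrices by rounding and network flows. Assigning given shifts to workers is a coloring problem with prescribed class sizes. It is NP-hard for intervals of arbitrary lengths (Bodlaender and Jansen 1995). Equal lengths give proper interval or proper circular-arc graphs. For these, Orlin et al. (1981) study coloring, Gijswijt (2005) proves integer decomposition results, and Gardi (2009) treats a common bound on the class sizes.

The closest work on one length is by Matherne et al. (2022). They show that the attainable class sizes of a unit interval graph are those dominated by the first-fit coloring, crediting Chow for a key lemma. The nonrepeating case of our Theorem 1 is essentially their result. A repeating roster can be drawn as a system of circuits on a torus, so the repeating case is closely related to the edge-disjoint circuits theorem of Frank and Schrijver (1992). We give a direct proof.

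In these coloring problems the shifts are given. Here only their total coverage is given. To our knowledge, the resulting gap has not been studied.

### 2.2. Literature review of discrepancy and rounding

The discrepancy of a matrix $M$ with $n$ columns is $\operatorname{disc}(M)=\min_{\xi\in\{\pm1\}^n}\|M\xi\|_\infty$. Spencer (1985) proved the bound $O(\sqrt{n\log(2m/n)})$ for $m\ge n$ rows with bounded entries. Spencer (1986) controlled all partial sums in the square case. Charikar et al. (2011) proved matching hardness for $m=O(n)$.

Discrepancy has been linked to bin packing (Eisenbrand et al. 2013) and to flow-time scheduling (Bansal et al. 2022). Intervals on a line can be colored with imbalance one (Antoniadis et al. 2011), so one might expect a constant gap in shift scheduling. Theorem 2 shows otherwise. Our upper bound combines the bitwise rounding of Lovász et al. (1986), the partial coloring lemma of Lovett and Meka (2015), and face potentials of planar flows (see Khuller et al. 1993).

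## 3. Staffing and Rostering Model

In this section we define the deficiency (Section 3.1) and show that shifts of one length can be rostered whenever they can be rostered fractionally (Section 3.2).

### 3.1. Model description and formulation

A *menu* is a finite set of shifts, each with a start time on a time grid and a length. The schedule repeats with period $T$. A nurse who starts a shift of length $L$ cannot start another for $L+R\le T$ time units, where $R$ is the rest. The horizon is *open* if every shift and the rest after it lie within $[0,T]$, so that nothing wraps around.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $L_h,\ k_h$ | shift length and number of shifts per period under contract $h$ |
| $I_h$ | all sets of $k_h$ menu shifts of length $L_h$ that obey the rest rule |
| $x_P$ | number of nurses on pattern $P$ |
| $\psi_h$ | head count of contract $h$ |
| $z_s$ | number of nurses on shift $s$ |
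| $\chi_t$ | coverage in grid period $t$ |

The first-stage variables satisfy

$$\sum_{P\in I_h}x_P=\psi_h,\qquad \sum_{P\ni s}x_P=z_s,\qquad \sum_{s\text{ covers }t}z_s=\chi_t,\qquad x\ge0. \tag{1}$$

A *plan* is an integer pair $(\psi,\chi)$ for which (1) has a real solution. Its *deficiency* $\delta(\psi,\chi)$ is the least number of additional nurses needed to produce coverage exactly $\chi$ from menu shifts. A regular nurse under contract $h$ may work at most $k_h$ shifts, all of length $L_h$. An additional nurse may work any number of shifts of any lengths. Everyone obeys the rest rule.

The total of the coverage equals the total of the contracted hours. Hence $\delta=0$ if and only if (1) has an integer solution with the given $(\psi,\chi)$.

The *load* of length $L$ at time $t$ is the number of shifts of that length starting in $(t-L-R,t]$. Working them requires at least that many nurses. Conversely, if the load never exceeds $r$ on an open horizon, dealing the shifts in order of start time to $r$ nurses in rotation obeys the rest rule.

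### 3.2. Properties of the problem with one shift length

Suppose that $N$ shifts of one length are worked per period, counted with multiplicity. Index their occurrences by $j\in\mathbb Z$ in order of start time, so that $j+N$ repeats $j$. Let $\rho(j)$ be the first shift that a nurse may work after $j$. Then $\rho$ is a *rest map*: it is nondecreasing, $\rho(j)>j$, and $\rho(j+N)=\rho(j)+N$.

For any rest map, define the *windows* $K_j=\{j,\dots,\rho(j)-1\}$. A pattern is an $N$-periodic set that meets each window at most once. A *weight* is an $N$-periodic function $w:\mathbb Z\to[0,1]$, and $|w|$ is its sum over a period. It is *$i$-light* if $w(K_j)\le i$ for all $j$.

The *first-fit rule* gives shifts $1,2,\dots$ in turn to the lowest-numbered rested nurse, from an unlimited supply. The following lemma applies equally to a finite list of shifts.

**Lemma 1.** *If $w$ is $i$-light, first-fit gives at least $w(1)+\dots+w(j)$ of the shifts $1,\dots,j$ to the first $i$ nurses.*

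*Proof.* We use induction on $j$.

- Case 1: One of the first $i$ nurses receives $j$. The count grows by $1\ge w(j)$.
- Case 2: Otherwise, each of them holds a shift $a<j$ with $\rho(a)>j$. Let $a$ be the earliest of these $i$ shifts. Then $\{a,\dots,j\}\subseteq K_a$ has weight at most $i$ and contains $i$ of their shifts. Apply the induction hypothesis to $a-1$. □

**Theorem 1.** *Let $\rho$ be a rest map, and let $\mu_1\ge\dots\ge\mu_r\ge1$ be integers with sum $N$. The following are equivalent.*

*(a) The shifts can be partitioned into patterns with $\mu_1,\dots,\mu_r$ shifts per period.*

*(b) There are 1-light weights $f_1,\dots,f_r$ with $\sum_l f_l\equiv1$ and $|f_l|=\mu_l$.*

*(c) For each $i\le r$ there is an $i$-light weight $w$ with $|w|\ge\mu_1+\dots+\mu_i$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c).

Assume (c). Average the first-fit assignment over many periods and pass to a convergent subsequence. This gives 1-light weights $h_1,\dots,h_r$ with $\sum_lh_l\le1$. By Lemma 1, $|h_1|+\dots+|h_i|\ge\mu_1+\dots+\mu_i$ for every $i$. Thus $\sum_lh_l\equiv1$, and $(|h_l|)_l$ majorizes $\mu$. A doubly stochastic matrix therefore maps $(|h_l|)_l$ to $\mu$ (Hardy et al. 1952). Applying it to the $h_l$ gives (b).

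We now derive (a) from (c) by induction on $r$. Condition (c) for $i=r$ forces $\rho(j)\le j+r$, which settles $r=1$. It also allows us to replace $\rho$ by a maximal rest map above it that satisfies (c). Patterns for the larger map are patterns for $\rho$. Take $f_1,\dots,f_r$ as in (b) for the larger map.

Call $j$ a *corner* if $\rho(j+1)>\rho(j)$. We claim that at every corner

$$f_1(K_j)=1,\qquad f_l(j)=f_l(\rho(j))\quad\text{for all }l. \tag{2}$$

Raising $\rho$ by one on $j+N\mathbb Z$ gives a rest map. By maximality it violates (c) for some $i$. Put $w=f_1+\dots+f_i$ and $K^+=K_j\cup\{\rho(j)\}$. Define $G$ by $G(j-1)=0$ and $G(a)-G(a-1)=w(a)$, and let $w'(a)=\lfloor G(a)\rfloor-\lfloor G(a-1)\rfloor$. Since $|w|$ is an integer, $w'$ is a weight with $|w'|=|w|$. It is $i$-light, and $w'(K^+)=\lfloor w(K^+)\rfloor$. The violation therefore forces $w(K^+)\ge i+1$.

Both $K_j$ and $K^+\setminus\{j\}\subseteq K_{j+1}$ have $w$-mass at most $i$. Hence $w(j)=w(\rho(j))=1$, and each $f_l$ with $l\le i$ has mass one on both sets. This proves (2), because the remaining $f_l$ vanish at $j$ and $\rho(j)$.

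If $a$ is not a corner and $j$ is the next corner, then $K_a\supseteq K_j\cup\{a\}$, so $f_1(a)=0$. Choose $j_0$ with $f_1(j_0)>0$ and set $j_{p+1}=\rho(j_p)$. By (2), every $j_p$ is a corner in the support of $f_1$. Both $[j_0,j_{\mu_1})$ and $[j_0,j_0+N)$ have $f_1$-mass $\mu_1$, and both right endpoints lie in the support. Hence $j_{\mu_1}=j_0+N$.

Let $C=\{j_0,\dots,j_{\mu_1-1}\}+N\mathbb Z$. If $j_p<a\le j_{p+1}$, then $j_{p+1}<\rho(a)\le j_{p+2}$. Thus $C$ meets every window exactly once, and it is a pattern with $\mu_1$ shifts per period.

By (2), each $f_l$ has a constant value $c_l$ on $C$. The weight $\tilde f_l=f_l-c_l\mathbf 1_C$ has mass at most $1-c_l$ in each window. For $l\ge2$ put

$$f_l'=\tilde f_l+\frac{c_l}{1-c_1}\tilde f_1,$$

or $f'_l=f_l$ if $c_1=1$. These weights are 1-light, have $|f_l'|=\mu_l$, and sum to $1-\mathbf 1_C$. They satisfy (b) on the remaining shifts, whose windows are the sets $K_j\setminus C$ with $j\notin C$. Induction completes the proof. □

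**Corollary 1.** *If (1) has a real solution with $\psi$ and $z$ integer, then it has an integer solution with the same $\psi$, $z$ and $\chi$.*

*Proof.* Treat each length separately. Give each nurse of contract $h$ the weight $\sum_{P\in I_h,\,P\ni s}x_P/(\psi_hz_s)$ on each of the $z_s$ copies of shift $s$. These weights satisfy Theorem 1(b). □

**Corollary 2.** *With one shift length and an open horizon, every plan has deficiency zero.*

*Proof.* The recursion $z_t=z_{t-L}+\chi_t-\chi_{t-1}$, with time measured in grid periods, shows that $z$ is integer. □

## 4. Deficiency with 8- and 12-Hour Shifts

In this section the horizon is open, the lengths are 8 and 12 hours, and the rest is 12 hours. Let $\Gamma(g,D)$ be the largest deficiency over all contracts, plans and menus on $D$ days whose start times are multiples of $4/g$ hours. We construct bad plans in Section 4.1, give the rounding procedure in Section 4.2, and combine the two in Section 4.3.

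**Theorem 2.** *For all $g$ and $D$, $\Gamma(g,D)=O(g)$. For all sufficiently large $g$ and all $D\ge g$,*

$$\Gamma(g,D)=\Theta\Big(\min\Big\{g,\ \sqrt{g\log(2D/g)}\Big\}\Big).$$

We measure time in units of four hours. A *short* shift has length 2 and blocks its nurse for 5 units. A *long* shift has length 3 and blocks its nurse for 6 units.

View each shift as an arc from its start to its end. The jumps of $\chi$ prescribe the net outflow at each time, so the shift counts with coverage $\chi$ are the feasible flows of a network. This network splits into $g$ independent parts, one for each residue of the start time modulo 1.

### 4.1. Encoding a sign matrix

**Proposition 1.** *Let $M\in\{\pm1\}^{m\times n}$ with $n$ even, and let $g\ge n+2$. In time polynomial in $m$, $n$ and $g$ one can construct a menu on $4m+4$ days, one contract for each length, and a plan with $11n/2$ nurses such that $\delta=\operatorname{disc}(M)/2$.*

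*Proof.* Let $\sigma$ be the matrix with rows $M_1,\dots,M_m,-M_m,\dots,-M_1$. Put $u_i=12i$ for $i=1,\dots,2m$.

*Tracks.* For column $j$ we use residue $j/g$ and write $u$ for the time $u+j/g$. The menu in this residue is the union of two paths from $0$ to $24m+4$, called tracks.

- One track begins with the short shift $0\to2$, and the other with the long shift $0\to3$.
- They continue by short shifts, one on the even integers and one on the odd integers.
- Whenever $\sigma_{ij}\ne\sigma_{i+1,j}$, they exchange parities by the long shifts $u_i+1\to u_i+4$ and $u_i+2\to u_i+5$.
- They end with $24m+1\to24m+4$ and $24m+2\to24m+4$.

The tracks share only their endpoints. Label them $\xi_j=\pm1$ so that track $\xi_j$ is the even one at $u_i$ exactly when $\sigma_{ij}\xi_j=1$.

Since $\sigma_{2m,j}=-\sigma_{1j}$, the number of exchanges is odd. The track that begins with a long shift therefore ends with a short one, and conversely. So the two tracks have equally many long shifts and equally many short shifts. A track contributes at most 3 to the short load and at most 1 to the long load.

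*Tests.* For each $i$, add $n$ copies of the short shift starting at $u_i-4$ and $n$ copies of the one starting at $u_i+1-1/g$. These contribute $2n$ to the short load on the *test interval* $[u_i+1-1/g,\,u_i+1)$, and at most $n$ outside the test intervals.

*Contracts.* Employ $r_8=9n/2$ short-shift nurses and $r_{12}=n$ long-shift nurses. Choose one track for each column. Add fewer than $r_8$ short shifts at time $24m+12$ and fewer than $r_{12}$ long shifts at time $24m+18$, so that the numbers of short and long shifts become multiples $k_8r_8$ and $k_{12}r_{12}$. This defines the contracts. Let $\chi$ be the resulting coverage. Neither $\chi$ nor the contracts depend on the choice of tracks.

The test and padding shifts are isolated arcs in residues $0$ and $(g-1)/g$, so $\chi$ determines their counts. In residue $j/g$, it requires one unit of flow between the ends of the tracks. The integer shift counts with coverage $\chi$ thus correspond exactly to the vectors $\xi\in\{\pm1\}^n$.

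*Loads.* During test $i$, a track contributes its starts among $u_i-4,\dots,u_i$. All are short shifts, three on the even track and two on the odd track. The short load during the test is therefore

$$2n+\sum_{j=1}^n\frac{5+\sigma_{ij}\xi_j}{2}=r_8+\frac{(\sigma\xi)_i}{2}. \tag{3}$$

At all other times the short load is at most $r_8$. The long load never exceeds $r_{12}$.

To see that $(\psi,\chi)$ is a plan, take both tracks of every column and double the test and padding shifts. The loads are then at most $2r_8$ and $2r_{12}$. Dealing in rotation gives $2r_8$ patterns with $k_8$ shifts and $2r_{12}$ patterns with $k_{12}$ shifts. Giving each the weight $1/2$ solves (1).

By (3), the choice $\xi$ requires at least $\|M\xi\|_\infty/2$ additional nurses. This number is an integer because $n$ is even. It also suffices, since dealing the short shifts in rotation to the enlarged staff gives nobody more than $k_8$. Minimizing over $\xi$ proves the claim. □

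**Remark 1.** If $M$ contains all $2^n$ sign vectors as rows, then $\delta=n/2$, which is one eleventh of the staff.

### 4.2. Rounding with fixed coverage

We first round the shift counts so that the coverage is unchanged and the cumulative counts change little. We then bound the number of nurses needed to absorb that change.

**Proposition 2.** *Let $z\ge0$ be real shift counts on the menu with integer coverage $\chi$. There are integer counts $\hat z\ge0$ on the menu with coverage $\chi$ such that, for each length and each time $t$, the numbers of starts up to $t$ under $z$ and $\hat z$ differ by at most $E$. Here $E=O(g)$ always, and $E=O(\sqrt{g\log(2D/g)})$ if $D\ge g$.*

*Proof.* By the integrality of network flows, some integer counts $z^0$ on the menu have coverage $\chi$. Fix a residue $\nu/g$, where $0\le\nu<g$. Let $a(u)$ and $b(u)$ be the long and short counts of $z$ at time $u+\nu/g$, extended by zero outside the menu. Define $a^0,b^0$ in the same way from $z^0$.

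Let $B$ be the backward shift operator on sequences. Equality of the coverages means $(1-B^3)(a-a^0)+(1-B^2)(b-b^0)=0$. Let $V_\nu$ be the sequence that vanishes for $u<0$ and satisfies $(1-B^2)V_\nu=a-a^0$. Since $1-B^2$ is injective on such sequences,

$$a(u)=a^0(u)+V_\nu(u)-V_\nu(u-2),\qquad b(u)=b^0(u)-V_\nu(u)+V_\nu(u-3). \tag{4}$$

Substituting any other sequence for $V_\nu$ in (4) preserves the jumps of the coverage.

Let $\varphi$ be nondecreasing, with $\varphi(0)=0$ and $\varphi(v+1)=\varphi(v)+1$. Replacing $V_\nu$ by $\varphi\circ V_\nu$ changes $a(u)$ to $\varphi(V_\nu(u)+a^0(u))-\varphi(V_\nu(u-2))$. This is nonnegative, and it is zero if $a(u)=0$. The same holds for $b$. We may therefore round all entries of $V_\nu$ up, or all of them down, to multiples of $2^{-p}$ for any integer $p\ge0$. The direction may depend on $\nu$. For $u\ge6D$ we have $V_\nu(u)=V_\nu(u-2)$, so we regard $V_\nu$ as a vector in $\mathbb R^{6D}$.

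We seek integer vectors $\hat V_\nu$, obtained by such roundings, for which

$$\eta=\max_{\nu}\Big\|\sum_{\nu'\le\nu}(\hat V_{\nu'}-V_{\nu'})\Big\|_\infty$$

is small. Rounding down gives $\eta\le g$.

For $D\ge g$, first round down to multiples of $2^{-p_0}$, where $2^{p_0}\ge g$. This contributes at most 1 to $\eta$. Then remove one binary digit at a time, for $p=p_0,\dots,1$. Let $w_\nu\in\{0,1\}^{6D}$ mark the entries that are odd multiples of $2^{-p}$. Rounding up or down to multiples of $2^{1-p}$ adds $\pm2^{-p}w_\nu$. By Lemma 2 in Appendix A, the signs can be chosen so that this step contributes $O(2^{-p}\sqrt{g\log(2D/g)})$. Summing over $p$ gives $\eta=O(\sqrt{g\log(2D/g)})$.

By (4), the number of long starts up to $u$ in residue $\nu/g$ is a fixed number plus $V_\nu(u)+V_\nu(u-1)$. For short starts it is a fixed number minus $V_\nu(u)+V_\nu(u-1)+V_\nu(u-2)$. The starts up to time $u+\nu/g$ consist of those up to $u$ in the residues $\nu'\le\nu$ and those up to $u-1$ in the others. Errors summed over a prefix of the residues are at most $\eta$, and over a suffix at most $2\eta$. Hence $E=9\eta$ is valid. □

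**Proposition 3.** *Let $z$ be the counts of one length in a real solution of (1) with integer $\psi$, on an open horizon. Let $\hat z\ge0$ be integer counts of that length. Suppose that their cumulative counts $Z(t)$ and $\hat Z(t)$ differ by at most an integer $E\ge1$ for all $t$. Then the regular nurses of that length and $2E$ additional nurses can work $\hat z$.*

*Proof.* Let $\mu_1\ge\dots\ge\mu_r$ be the contracted numbers of shifts, and put $n_i=\mu_1+\dots+\mu_i$. Let $N=n_r$ and $\hat N$ be the totals of $z$ and $\hat z$, and let $\ell=L+R$. Sharing each $x_P$ equally among the nurses of its contract gives $z=f_1+\dots+f_r$. Here $f_l$ has total $\mu_l$ and mass at most one in every interval $(t-\ell,t]$.

Fix $i\in\{0,\dots,r\}$. Define $\omega:[0,\infty)\to[0,1]$ to equal $(f_{i+1}+\dots+f_r)(t)/z(t)$ on $(Z(t^-),Z(t)]$, and zero elsewhere. Then

$$\int_0^\infty\omega=N-n_i,\qquad \int_{Z(t-\ell)}^{Z(t)}(1-\omega)\le i\quad\text{for all }t.$$

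Give the $j$th shift of $\hat z$ the weight $w(j)=\int_{j-1}^j(1-\omega)$. The shifts starting in $(t-\ell,t]$ have total weight

$$\int_{\hat Z(t-\ell)}^{\hat Z(t)}(1-\omega)\le i+2E.$$

So $w$ is $(i+2E)$-light, and its total is at least $\hat N-(N-n_i)$. By Lemma 1, first-fit gives all but at most $N-n_i$ shifts of $\hat z$ to its first $2E+i$ nurses.

Let the first $2E$ of these be the additional nurses. The case $i=0$ shows that $N'\le N$ shifts remain. If $r=0$ we are done. Otherwise, lengthen the horizon and append $N-N'$ dummy shifts that are compatible with each other and with all real shifts.

For $i\ge1$, the dummies and the shifts of first-fit nurses $2E+1,\dots,2E+i$ form an $i$-light set. Its size is at least $(N-N')+N'-(N-n_i)=n_i$. Theorem 1 now gives a roster for the regular nurses, from which we delete the dummies. □

### 4.3. Tight bound and hardness

*Proof of Theorem 2.* Propositions 2 and 3, applied to both lengths, give the upper bounds.

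For the lower bound, let $n$ be the largest even integer at most $g/100$. Let $q\le n$ be the largest integer with $8n\cdot11^q+4\le D$. For large $g$ we have $q\ge1$ and $q=\Omega(\min\{g,\log(2D/g)\})$. Lemma 3 in Appendix A gives a sign matrix with $2n\cdot11^q$ rows and discrepancy at least $\sqrt{nq/8}$. Proposition 1 turns it into a plan on at most $D$ days with $\delta\ge\sqrt{nq/32}$. □

In the next result, the input consists of the menu, the contracts and the plan. The patterns are not listed.

**Theorem 3.** *There is a constant $c>0$ such that it is NP-hard to distinguish plans with $\delta=0$ from plans with $\delta\ge c\sqrt g$. This holds with one contract for each of the two lengths, $O(g)$ nurses, and an open horizon of $O(g)$ days.*

*Proof.* Charikar et al. (2011) prove that, for systems of $O(N)$ sets on $N$ elements, it is NP-hard to distinguish discrepancy zero from discrepancy at least $c'\sqrt N$, for a constant $c'>0$. Add $N$ dummy elements. Let $M$ have the all-ones row $\mathbf 1$ and the row $2\cdot\mathbf 1_S-\mathbf 1$ for each set $S$.

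A coloring of discrepancy zero extends to one with total zero, and then $M\xi=0$. Conversely, $2\xi(S)$ is the sum of two entries of $M\xi$. So $\operatorname{disc}(M)$ is at least the discrepancy of the set system. Apply Proposition 1 with $n=2N$ and $g=n+2$. □

## 5. Application: The Northwestern Memorial Hospital Model

We now return to the weekly rules in Section 5.1 of Kim and Mehrotra (2015). Twelve-hour shifts start at 8AM, 10AM, 12PM and 8PM. Eight-hour shifts start at 12AM, 8AM, 12PM and 4PM. A contract specifies one, two or three shifts of one length. At least 80% of the nurses are full-time (three 12-hour shifts), and at least 10% are part-time (24 hours a week).

### 5.1. A plan without a roster

Employ 24 full-time nurses, three nurses with two 12-hour shifts, and three nurses with one 8-hour shift. This meets the staff-mix rule. Consider the following fractional schedule.

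- The full-time nurses work the 10AM shift on Monday, Thursday and Saturday.
- Two part-time nurses work the 10AM shift on Monday and Thursday.
- The third part-time nurse works the 8AM shifts of Monday and Thursday with weight $1/2$, and the 8PM shifts of those days with weight $1/2$.
- The 8-hour nurses put weight $1/2$ on each of the six 8-hour shifts that tile the 24 hours from Monday 8AM and the 24 hours from Thursday 8AM.

The coverage is integer. Its jumps at 10AM determine the counts of the 10AM shifts. What remains is one unit of coverage on each of two 24-hour blocks.

An integer solution must tile each block with two 12-hour shifts or three 8-hour shifts. Only three 8-hour shifts are contracted, so one block uses two 12-hour shifts. On that day 28 twelve-hour shifts start between 8AM and 8PM. They require 28 nurses, and only 27 work 12-hour shifts. Thus the last level of the branching order cannot simply be dropped.

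### 5.2. A formulation with 62 integer variables

The weekly menu has 56 shifts, and there are six contracts.

**Corollary 3.** *Suppose that all patterns obeying the contracts and the rest rule are allowed. Suppose also that the first-stage cost and side constraints depend on $x$ only through $\psi$ and $z$. Then the iStaff model keeps its optimal value when integrality is imposed only on the 6 head counts and the 56 shift counts. This holds for every demand distribution, whether or not the rest rule is enforced across the end of the week.*

*Proof.* The recourse cost depends only on $\chi$. Corollary 1 replaces $x$ by an integer vector without changing $\psi$, $z$ or $\chi$. If rest is not enforced across the end of the week, apply it with a longer period. □

The hospital's hourly wage cost and staff-mix rule have the required form. Since $\chi$ remains integer, the second-stage convexification of Kim and Mehrotra still applies.

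## 6. Concluding Remarks

Coverage is the only information that the second stage needs, but it is too coarse to certify a roster. With 8- and 12-hour shifts, a single binary choice can change the rest requirements throughout the horizon with any prescribed sequence of signs. The worst-case shortfall is then that of a general discrepancy problem. Shift counts retain enough information, and branching on them makes branching on patterns unnecessary.

The results have limitations. On a fixed time grid and an open horizon, Theorem 2 bounds the deficiency by a constant, so the large gaps require fine grids. They also use long contracts and menus that vary by day. We have not determined the worst case for menus that repeat daily, or for $D$ much smaller than $g$. Preferences attached to individual patterns fall outside Corollary 3, and we have not tested the 62-variable formulation computationally.

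## Appendix A: Two Discrepancy Estimates

Both estimates are standard in kind (Spencer 1985, 1986). We include proofs of the forms used above.

We use the partial coloring lemma of Lovett and Meka (2015). Let $v_k\in\mathbb R^n$ and $y^0\in[-1,1]^n$, and let $c_k\ge0$ satisfy $\sum_ke^{-c_k^2/16}\le n/16$. Then some $y\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle y-y^0,v_k\rangle|\le c_k\|v_k\|_2$ for all $k$. Their statement allows an arbitrarily small tolerance in the coordinates, which compactness removes.

**Lemma 2.** *If $w_1,\dots,w_g\in[-1,1]^m$ and $m\ge g$, there are signs $\xi_\nu$ such that $\|\sum_{\nu\le p}\xi_\nu w_\nu\|_\infty=O(\sqrt{g\log(2m/g)})$ for every $p$.*

*Proof.* Start from $y=0$, and suppose that $n$ coordinates are not yet $\pm1$. For each $l\ge0$ with $2^l\le n$, group these coordinates in order into $\lfloor n/2^l\rfloor$ consecutive blocks of size $2^l$, ignoring the remainder. For each block and each of the $m$ rows, take the restriction of that row to the block, with threshold

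$$c_l=4\sqrt{\ln(32m/n)+2\ln(n/2^l)}.$$

The sum in the partial coloring lemma is at most $(n/32)\sum_l2^l/n\le n/16$.

A prefix of the $n$ coordinates is a disjoint union of at most one block of each size. Each prefix sum therefore changes by at most $\sum_lc_l2^{l/2}=O(\sqrt{n\ln(em/n)})$. Repeat on the remaining coordinates. After $i$ rounds $n\le g2^{-i}$, and $n\ln(em/n)$ is increasing for $n\le m$. Summing over the rounds gives the bound. □

**Lemma 3.** *For integers $1\le q\le n$ there is a sign matrix with $n$ columns, $2n\cdot11^q$ rows, and discrepancy at least $\sqrt{nq/8}$.*

*Proof.* Choose the entries independently and uniformly, and fix $\xi$. Split the inner product of a row with $\xi$ into $q$ blocks of $b=\lfloor n/q\rfloor$ terms and a remainder. A block sum $S$ has $\mathbb ES^2=b$ and $\mathbb ES^4\le3b^2$. The Paley–Zygmund inequality and symmetry give $\Pr(S\ge\sqrt b/2)\ge3/32>1/11$. The remainder is nonnegative with probability at least $1/2$.

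Hence the inner product is at least $q\sqrt b/2\ge\sqrt{nq/8}$ with probability at least $11^{-q}/2$. The probability that no row reaches this value is at most $e^{-n}<2^{-n}$. A union bound over $\xi$ completes the proof. □

## References

Antoniadis, A., F. Hüffner, P. Lenzner, C. Moldenhauer, A. Souza. 2011. Balanced interval coloring. *STACS 2011*. arXiv:1012.3932.

Bansal, N., L. Rohwedder, O. Svensson. 2022. Flow time scheduling and prefix Beck–Fiala. *STOC 2022*.

Bartholdi, J. J., J. B. Orlin, H. D. Ratliff. 1980. Cyclic scheduling via integer programs with circular ones. *Operations Research* **28** 1074–1085.

Bodlaender, H. L., K. Jansen. 1995. Restrictions of graph partition problems. Part I. *Theoretical Computer Science* **148** 93–109.

Charikar, M., A. Newman, A. Nikolov. 2011. Tight hardness results for minimizing discrepancy. *SODA 2011* 1607–1614.

Eisenbrand, F., D. Pálvölgyi, T. Rothvoß. 2013. Bin packing via discrepancy of permutations. *ACM Transactions on Algorithms* **9**(3).

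Frank, A., A. Schrijver. 1992. Edge-disjoint circuits in graphs on the torus. *Journal of Combinatorial Theory, Series B* **55** 9–17.

Gardi, F. 2009. Mutual exclusion scheduling with interval graphs or related classes, Part I. *Discrete Applied Mathematics* **157** 19–35.

Gijswijt, D. 2005. Integer decomposition for polyhedra defined by nearly totally unimodular matrices. *SIAM Journal on Discrete Mathematics* **19** 798–806.

Hardy, G. H., J. E. Littlewood, G. Pólya. 1952. *Inequalities*, 2nd ed. Cambridge University Press.

Khuller, S., J. Naor, P. Klein. 1993. The lattice structure of flow in planar graphs. *SIAM Journal on Discrete Mathematics* **6** 477–490.

Kim, K., S. Mehrotra. 2015. A two-stage stochastic integer programming approach to integrated staffing and scheduling with application to nurse management. *Operations Research* **63** 1431–1451.

Lovász, L., J. Spencer, K. Vesztergombi. 1986. Discrepancy of set-systems and matrices. *European Journal of Combinatorics* **7** 151–160.

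Lovett, S., R. Meka. 2015. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* **44** 1573–1582.

Matherne, J. P., A. H. Morales, J. Selover. 2022. The Newton polytope and Lorentzian property of chromatic symmetric functions. arXiv:2201.07333.

Orlin, J. B., M. A. Bonuccelli, D. P. Bovet. 1981. An $O(n^2)$ algorithm for coloring proper circular arc graphs. *SIAM Journal on Algebraic and Discrete Methods* **2** 88–93.

Spencer, J. 1985. Six standard deviations suffice. *Transactions of the American Mathematical Society* **289** 679–706.

Spencer, J. 1986. Balancing vectors in the max norm. *Combinatorica* **6** 55–65.
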